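# The Exact Cost–Jitter Frontier of Event-Triggered Control for Brownian Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event triggering lowers control cost by letting update times wander, whereas a shared processor needs them to stay near a clock. Zhu, Shi, Jones and Malikopoulos recently regulated the average update period by adapting the trigger threshold. We show that their recursion solves an optimal control problem. For an integrator plant of any dimension, with Brownian noise and quadratic prediction-error cost, we determine the least cost over all causal schedules with average period $\alpha$ and mean-square clock deviation at most $v$. The recursion, applied to an error-plus-age statistic, attains this minimum for every $v>0$. In the isotropic $n$-dimensional case, the minimum is the periodic cost times
$$1-\frac{4}{n+2+\sqrt{(n+2)^2+2n\alpha^2/v}}.$$
The frontier persists, with a quantified error, for sampled Lipschitz plants with bounded martingale noise of fixed covariance, when the update period lies well between the sampling time and the plant time scale. Finally, let $M$ independent, identical scalar Brownian agents share strictly periodic update slots. Their optimal cost is one third of the round-robin cost times $1+\Theta(\log M/M)$, and serving the largest error attains this order.

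## I. Introduction

### A. Background

An update of a predictive controller occupies a solver and a communication link. Periodic updates make this load easy to plan. Event-triggered updates use it better: for a scalar Brownian integrator, a fixed threshold divides the mean-square error by three at the same average rate [2]. However, the resulting update times drift arbitrarily far from any clock.

Zhu, Shi, Jones and Malikopoulos [1] counter this drift with the recursion
$$\varepsilon_{i+1}=\varepsilon_i+\eta(\alpha-\Delta_{i+1}),\tag{1}$$
where $\varepsilon_i$ is the threshold, $\Delta_{i+1}$ the latest inter-event interval, and $\alpha$ the requested period. They prove that the budget is met. Their evidence that the updates are also well placed is numerical, and their agents update synchronously. This leaves open how much performance regular timing must cost, whether (1) is a good way to obtain it, and what changes when agents update separately.

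### B. Related Work

*1) Optimal event triggering.* Henningsson [3] and Thelander Andrén et al. [4] solved the average-rate problem for multidimensional integrators. Their optimal trigger is an ellipsoid, and its isotropic cost ratio to periodic sampling is $n/(n+2)$. Our Riccati equation and squared-gap potential extend theirs. Delays and bit rates are treated in [6], [7]. None of these works constrains the deviation of update times from a clock.

Rabi, Moustakides and Baras [8] solved the scalar Brownian problem with finitely many samples on a finite horizon. Their optimal envelopes are parabolic, as ours are within each cycle. Rollout methods meet traffic specifications and can improve on periodic control [9], [10]. To our knowledge, only the two endpoints of the curve found here were known.

*2) Shared update slots.* Serving the largest error is the try-once-discard protocol of Walsh, Ye and Bushnell [11]. For finite-state restless bandits, the known bounds on the price of a per-slot constraint are of order $M^{-1/2}$, or exponentially small under nondegeneracy [12]. Carinci et al. [13] derived the free-boundary limit of Brownian particles whose rightmost member is moved to the origin. A linearized calculation for the related Brownian bees model predicts a boundary variance of order $\log M/M$ [14]. We prove matching bounds of that order for the scheduling problem.

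### C. Contributions and Organization

This paper proves three results.

1. For Brownian integrators with quadratic cost, we compute the whole cost–jitter frontier. Recursion (1), with a suitable statistic, attains every point with finite positive jitter. Every optimal schedule satisfies its triggering equation in long-run mean square.
2. For sampled Lipschitz plants, the same frontier and trigger remain valid up to errors that vanish as the time scales separate. The noise may have any bounded martingale-difference law with a fixed covariance.
3. For $M$ independent, identical scalar Brownian agents, zero jitter is compatible with nearly the full factor of three. The relative loss has exact order $\log M/M$.

Section II states the problem and Section III solves it. Sections IV and V treat nonlinear plants and asynchronous teams. Section VI concludes, and the appendices prove the two bounds for teams.

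## II. Preliminaries and problem formulation

Consider the plant $dx=u\,dt+dw$ in $\mathbb R^n$, where $w$ is an $(\mathcal F_t)$-Brownian motion with covariance $\Sigma\succ0$. A *schedule* is a sequence of square-integrable stopping times $0=t_0\le t_1\le\cdots$. It may use the entire past and independent randomization. Write $\Delta_{i+1}=t_{i+1}-t_i$.

At each event, the controller measures the state and stores a new input plan. Whatever the plan, the prediction error is
$$e(t)=w(t)-w(t_i),\qquad t_i<t\le t_{i+1}.$$
Fix $Q\succ0$ and $\alpha>0$. For a clock phase $\tau\in\mathbb R$, let $y_i=t_i-\alpha i-\tau$ and
$$J_N=\frac1{\alpha N}\,\mathbb E\int_0^{t_N}e^\top Qe\,dt,\qquad V_N=\frac1N\sum_{i<N}\mathbb Ey_i^2 .$$
The *cost* and *jitter* of the schedule are
$$J=\limsup_N J_N,\qquad V=\min_\tau\,\limsup_N V_N .$$
When $V$ is finite, the minimum exists because $(\limsup V_N)^{1/2}$ is Lipschitz and coercive in $\tau$. In linear-quadratic control, the loss relative to continuous feedback is a prediction-error cost of this form [4], [5].

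Finite jitter gives $\sum_{i\ge1}\mathbb Ey_i^2/i^2<\infty$, so $t_i/i\to\alpha$ almost surely. This is the first design aim of [1]. Periodic updates have $V=0$ and cost $J_{\rm per}=\frac\alpha2\operatorname{tr}(Q\Sigma)$. Our aim is to compute and attain
$$J^*(v)=\inf\{J:\ V\le v\}.$$

Given a phase with $\limsup V_N<\infty$, call $N$ *regular* if $\mathbb Ey_N^2\le\sqrt N$. Only $O(\sqrt N)$ indices below $N$ are irregular. Hence a Cesàro mean of nonnegative terms has the same upper and lower limits along regular $N$ as along all $N$.

## III. Optimality of threshold adaptation

### A. Trigger statistic and implementation

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$. For a gain $\eta>0$, define $\beta>0$ by
$$\beta=\eta+\sum_j\mu_j,\qquad \mu_j=\tfrac14\Big(\sqrt{\beta^2+4\lambda_j}-\beta\Big).$$
Each $\mu_j$ decreases in $\beta$, so the solution is unique and smooth in $\eta$. Let $\Sigma^{1/2}P\Sigma^{1/2}$ have the eigenvectors of $\Sigma^{1/2}Q\Sigma^{1/2}$ and the eigenvalues $\mu_j$. Then
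$$4P\Sigma P+2\beta P=Q,\qquad \beta=\eta+\operatorname{tr}(P\Sigma).\tag{2}$$
The trigger statistic adds the age of the plan to its weighted error:
$$s_i(t)=e(t)^\top Pe(t)+\eta\,(t-t_i).\tag{3}$$

> **Algorithm 1: Threshold adaptation with the error-plus-age statistic**
>
> **Require:** $\alpha>0$, $\eta>0$, $\varepsilon_0>0$. For $i=0,1,\dots$:
> 1. At $t_i$, measure the state and compute a plan.
> 2. Apply it until the first time $t_{i+1}$ at which $s_i$ reaches $\varepsilon_i$.
> 3. Update the threshold by (1).

**Remark 1.** Since $\Delta_{i+1}\le\varepsilon_i/\eta$, a sufficient plan length is known when the plan is computed. We therefore impose no separate interval cap. Also, $\varepsilon_{i+1}\ge\eta\alpha$, so every path satisfies $t_i\le\alpha(i-1)+\varepsilon_0/\eta$ for $i\ge1$.

### B. Main theorem

Define
$$F(\eta)=\beta(\beta-\eta),\qquad V_\eta=\frac{\alpha^2F'(\eta)}{2\eta},\qquad J_\eta=\alpha\Big(F(\eta)-\frac\eta2F'(\eta)\Big).$$
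From $d\mu_j/d\beta=-\mu_j/(4\mu_j+\beta)$ we obtain
$$F'(\eta)=\frac{4\sum_j\mu_j^2/(4\mu_j+\beta)}{1+\sum_j\mu_j/(4\mu_j+\beta)}.\tag{4}$$

**Theorem 1 (Exact frontier).** *In the setting of Section II, the following hold for every $\eta>0$.*

1. *Every schedule satisfies $\alpha J+\eta^2V\ge\alpha^2F(\eta)$.*
2. *Algorithm 1 has $J=J_\eta$ and $V=V_\eta$ for every $\varepsilon_0>0$. Thus $J^*(V_\eta)=J_\eta$. As $\eta$ varies, $V_\eta$ takes every value in $(0,\infty)$.*
3. *If a schedule has $J\le J_\eta$ and $V\le V_\eta$, then for some real $\varepsilon_0$ the sequence (1) generated by its intervals satisfies*
$$\frac1N\sum_{i<N}\mathbb E\big(s_i(t_{i+1})-\varepsilon_i\big)^2\to0 .$$

*Proof. Part 1: an identity for all schedules.* Take any schedule and phase $\tau$. Run (1) on its intervals from $\varepsilon_0=\beta\alpha+\eta\tau$, whether or not the schedule uses these thresholds. Summing (1) gives $\varepsilon_i=\beta\alpha-\eta y_i$.

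During cycle $i$, put
$$\theta(t)=\varepsilon_i-\eta(t-t_i),\qquad g=\theta-e^\top Pe=\varepsilon_i-s_i,\qquad R_i=g(t_{i+1})^2 .$$
Then $dg=-\beta\,dt-2e^\top P\,dw$. Itô's formula and (2) give
$$d(g^2)=(e^\top Qe-2\beta\theta)\,dt-4g\,e^\top P\,dw.\tag{5}$$
The stochastic integral over the cycle has mean zero. Indeed, the Burkholder–Davis–Gundy (BDG) inequality gives $\sup|e|\in L^4$ and $\sup|g|\in L^2$. Since $\Delta_{i+1}^{1/2}\in L^4$, the square root of the integral's quadratic variation is integrable.

Because $\theta(t_{i+1})=\varepsilon_{i+1}-\eta\alpha$,
$$2\eta\int_{t_i}^{t_{i+1}}\theta\,dt=\varepsilon_i^2-(\varepsilon_{i+1}-\eta\alpha)^2.$$
Set $\Psi_i=\frac\beta\eta(\varepsilon_i-\eta\alpha)^2$, so that $\frac\beta\eta\varepsilon_i^2=\Psi_i+2\beta\alpha\varepsilon_i-\beta\eta\alpha^2$. Integrating (5) yields
$$\mathbb E\Big[\int_{t_i}^{t_{i+1}}e^\top Qe\,dt+(\varepsilon_i-\beta\alpha)^2+\Psi_{i+1}-\Psi_i\Big]=\alpha^2F(\eta)+\mathbb ER_i .$$
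Averaging over cycles gives
$$\alpha J_N+\eta^2V_N=\alpha^2F(\eta)+\frac1N\sum_{i<N}\mathbb ER_i+\frac{\Psi_0-\mathbb E\Psi_N}{N}.\tag{6}$$

*Part 2: the lower bound and its equality case.* Assume $V<\infty$ and take a minimizing phase. The last term of (6) vanishes along regular $N$. Since $R_i\ge0$, statement 1 follows. Statement 3 follows too, because $\alpha J_\eta+\eta^2V_\eta=\alpha^2F(\eta)$.

*Part 3: attainment.* For Algorithm 1, choose $\tau=(\varepsilon_0-\beta\alpha)/\eta$. Then $R_i=0$, and (6) gives
$$\alpha J_N+\eta^2V_N\le\alpha^2F(\eta)+\Psi_0/N.$$
Let $(\hat J,\hat V)$ be a limit point of $(J_N,V_N)$ along regular $N$. Apply (6) to the same schedule and phase, but with any other gain $\eta'$. It gives
$$\alpha\hat J+\eta'^2\hat V\ge\alpha^2F(\eta'),$$
with equality at $\eta'=\eta$. Differentiating there gives $\hat V=V_\eta$, and then $\hat J=J_\eta$. Hence $J=J_\eta$ and $V\le V_\eta$, and statement 1 forces $V=V_\eta$.

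By (4), $F'$ is continuous, bounded, and has a positive limit at zero. So $V_\eta$ ranges over $(0,\infty)$. ∎

### C. Computing the isotropic frontier

**Corollary 1.** *If $Q\Sigma=\lambda I$, then for all $v>0$,*
$$\frac{J^*(v)}{J_{\rm per}}=1-\frac{4}{n+2+\sqrt{(n+2)^2+2n\alpha^2/v}}.\tag{7}$$
*Moreover, Algorithm 1 with $Q$ in place of $P$ lies on this curve for every positive gain, every positive initial threshold and every noise intensity $\lambda$.*

*Proof.* All $\mu_j$ equal one number $\mu$. With $z=\eta/\mu$,
$$\lambda=2\mu^2(n+2+z),\qquad F=n\mu^2(n+z),\qquad F'=\frac{4n\mu}{2n+4+z}.$$
Therefore
$$V_\eta=\frac{2n\alpha^2}{z(2n+4+z)},\qquad \frac{J_\eta}{J_{\rm per}}=1-\frac4{2n+4+z}.$$
Eliminating $z$ gives (7).

Here $P=(\mu/\lambda)Q$. Multiplying the statistic, threshold and gain by $\lambda/\mu$ leaves the schedule unchanged. It replaces $P$ by $Q$ and the gain by $\lambda z$, which ranges over $(0,\infty)$. ∎

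Thus, in the isotropic case, not knowing the noise intensity moves the operating point along the frontier but never off it. For $n=1$ the values are as follows.

| $\sqrt v/\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|---|
| $J^*(v)/J_{\rm per}$ | 1 | 0.771 | 0.575 | 0.438 | 0.367 | 1/3 |

A root-mean-square deviation of one period already yields about 95% of the largest possible saving.

## IV. Case I: nonlinear plants with unknown noise law

We now use the discrete-time model of [1],
$$x_{k+1}=f(x_k,u_k)+w_k .$$
Event times are strictly increasing integers $k_i$. The error $e(k)$ is the state minus the nominal prediction started at $k_i$ with the same inputs. In $J_N$, the integral becomes a sum over $k_i\le k<k_{i+1}$, $i<N$. Algorithm 1 fires at the first $k>k_i$ with $s_i(k)>\varepsilon_i$.

**Assumption 1.** The inputs are adapted, and each plan is executable until the next event. The map $x\mapsto f(x,u)-x$ is $\ell$-Lipschitz for every admissible $u$. The noise $w_k$ is $\mathcal F_{k+1}$-measurable, with
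$$|w_k|\le\gamma,\qquad \mathbb E[w_k\mid\mathcal F_k]=0,\qquad \mathbb E[w_kw_k^\top\mid\mathcal F_k]=\Sigma.$$

Put $\delta=\alpha^{-1/2}+(\ell\alpha)^{1/3}$. This is small when an average period contains many samples but is short relative to $1/\ell$.

**Theorem 2 (Persistence of the frontier).** *Fix $Q,\Sigma,\gamma,\eta$. There are $C,\delta_0>0$, depending only on these data, such that under Assumption 1 and $\delta\le\delta_0$:*

1. *every schedule satisfies $\alpha J+\eta^2V\ge(1-C\delta)\,\alpha^2F(\eta)$;*
2. *Algorithm 1 satisfies $J\le(1+C\sqrt\delta)J_\eta$ and $V\le(1+C\sqrt\delta)V_\eta$.*

*Proof.* The constant $C$ may change between lines. Take $\delta_0\le1/4$.

*Part 1: the perturbed identity.* Within a cycle, $e(k+1)=e(k)+d_k+w_k$ with $|d_k|\le\ell|e(k)|$. Thus $g(k+1)-g(k)=-\beta-b_k-m_k$, where
$$b_k=2e^\top Pd_k+d_k^\top Pd_k,\qquad m_k=2(e+d_k)^\top Pw_k+w_k^\top Pw_k-\operatorname{tr}(P\Sigma).$$
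We have $|b_k|\le C\ell|e|^2$. The term $m_k$ has conditional mean zero and conditional variance $4e^\top P\Sigma Pe+O(1+|e|+\ell|e|^2)$. The sum of $\theta$ over a cycle exceeds its integral by $\eta\Delta_{i+1}/2$.

Repeating the derivation of (6) therefore adds $N^{-1}\mathbb E\sum_{k<k_N}\rho_k$ to its right side, where
$$|\rho_k|\le C\big[1+|e|+\ell|e|^2(1+|g|+|e|^2)\big].\tag{8}$$
We use this only for bounded event times or with $\ell=0$. In the latter case, optional stopping is justified as before.

*Part 2: the upper bound.* Under Algorithm 1, induction gives $\varepsilon_i\ge0$ and $0\le e^\top Pe\le\theta$ for $k_i\le k<k_{i+1}$. Hence $k_N\le\alpha N+\varepsilon_0/\eta$, and (8) gives
$$|\rho_k|\le C\delta\,(\alpha+\theta(k)^2/\alpha).$$
The gap $g$ changes sign in the last step of a cycle. So $R_i$ is at most the square of that step:
$$R_i\le C(1+\varepsilon_i+\ell^2\varepsilon_i^2)\le C\delta(\alpha^2+\varepsilon_i^2).$$

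Next, $\frac34\eta\theta^2\le\theta^3-(\theta-\eta)^3$. Telescoping and using $\varepsilon_N-\eta\alpha\ge-\eta$ gives
$$\tfrac34\eta\sum_{k<k_N}\theta(k)^2\le\sum_{i<N}\big[\varepsilon_i^3-(\varepsilon_{i+1}-\eta\alpha)^3\big]\le\varepsilon_0^3+\eta^3+C\alpha\sum_{i<N}(\alpha^2+\varepsilon_i^2).$$
Since $\varepsilon_i^2\le C(\alpha^2+y_i^2)$, the terms $R_i$ and $\rho_k$ contribute at most $C\delta(\alpha^2+V_N)+O(1/N)$. For small $\delta_0$, the $V_N$ term can be absorbed on the left. Thus
$$\alpha J_N+\eta^2V_N\le\alpha^2(F(\eta)+C\delta)+O(1/N).\tag{9}$$

*Part 3: finite jitter controls long intervals.* For statement 1, we may assume $J\le C\alpha$ and $\limsup V_N\le C\alpha^2$. Set $H=\alpha/\delta^2$, and define $\psi$ by $\psi(0)=0$ and $\psi'(y)=|y|\min(|y|,H)$.

On at least half of any interval of length $\Delta$, we have $|y|\ge\Delta/4$. Therefore
$$\psi(y+\Delta)-\psi(y)\ge\tfrac1{32}\Delta^2\min(\Delta,H).$$
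Now use $y_i+\Delta_{i+1}=y_{i+1}+\alpha$, together with $\psi(y+\alpha)-\psi(y)\le\alpha(|y|+\alpha)^2$ and $|\psi(y)|\le Hy^2$. Telescoping gives, along regular $N$,
$$\frac1N\sum_{i=1}^N\mathbb E\big[\Delta_i^2\min(\Delta_i,H)\big]\le C\alpha^3+o(1).\tag{10}$$

*Part 4: the lower bound.* In cycle $i$, let $\tilde e(k)=\sum_{k_i\le r<k}w_r$, and let $\tilde J_N$ be its cost under the same schedule.

Since $\ell H\le\delta$, Cauchy–Schwarz bounds the sum of $|\tilde e-e|^2$ over ages at most $H$ by $\delta^2$ times the cycle sum of $|e|^2$. These ages contribute at most $(1+C\delta)J_N$ to $\tilde J_N$.

Later ages cost at most $C\Delta\mathbf 1_{\{\Delta>H\}}\max|\tilde e|^2$ per cycle. BDG gives $\mathbb E\max|\tilde e|^4\le C\,\mathbb E\Delta^2$. By (10), the averages of $\mathbb E[\Delta^2\mathbf 1_{\{\Delta>H\}}]$ and $\mathbb E\Delta^2$ are asymptotically at most $C\delta^2\alpha^2$ and $C\alpha^2$. Cauchy–Schwarz now yields
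$$\tilde J_N\le J_N+C\delta\alpha+o(1).$$

Apply Part 1 to $\tilde e$, for which $\ell=0$ and $|\rho_k|\le C\delta(\alpha+\tilde e^\top Q\tilde e)$. Along regular $N$, with one constant for all $\eta'\in[\eta/2,2\eta]$,
$$\alpha J_N+\eta'^2V_N\ge\alpha^2(F(\eta')-C\delta)-o(1).\tag{11}$$
This proves statement 1.

For Algorithm 1, subtract (9) from (11) at $\eta'=\eta(1\pm\sqrt\delta)$ and expand $F$ around $\eta$. Every limit point along regular $N$ then has $|\hat V-V_\eta|\le C\sqrt\delta\,\alpha^2$. Substitution in (9) gives statement 2. ∎

## V. Case II: asynchronous multi-agent updates

### A. Team objective and update architecture

Consider $M$ scalar integrators driven by independent Brownian motions $w_m$ of intensity $\sigma^2$. The budget is $M$ local solves per time $\alpha$. Let $J$ now denote the upper long-run average of $M^{-1}\sum_m\mathbb Ee_m^2$.

Periodic updates, whether simultaneous or round-robin, give $J=\sigma^2\alpha/2$. If all agents update together, as in [1], Corollary 1 applies with $n=M$. No amount of jitter then saves more than a fraction $2/(M+2)$.

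Suppose instead that the solver serves one agent at each time $t_i=i\alpha/M$. Its schedule has zero jitter, and no two updates coincide. An *allocation* chooses the agent causally from the observed errors. The *largest-error rule* chooses an agent with maximal $|e_m|$.

### B. Optimal allocation and its guarantee

**Theorem 3 (Price of periodic slots).** *For this model, there are absolute constants $c,C,M_0>0$ such that for $M\ge M_0$, every allocation satisfies*
$$J\ge\frac{\sigma^2\alpha}{6}\Big(1+c\,\frac{\log M}{M}\Big),$$
*and the largest-error rule satisfies*
$$J\le\frac{\sigma^2\alpha}{6}\Big(1+C\,\frac{\log M}{M}\Big).$$

The value $\sigma^2\alpha/6$ is the single-agent optimum with unlimited jitter. A large asynchronous team therefore recovers the whole benefit of event triggering on a periodic clock.

Both proofs start from the following reduction. Rescale so that $\sigma=\alpha=1$, put $h=1/M$, and take the errors to be right-continuous. Let $r_i$ be the absolute error removed at slot $i$, and set
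$$\xi_i=r_i-1,\qquad D=6J-1.$$
Itô's formula for $\phi(x)=(1-x^2)^2$ gives
$$\mathbb E\int_0^{t_N}\sum_m(6e_m^2-1)\,dt=\sum_{i=1}^N\mathbb E\phi(r_i)+\sum_m\mathbb E\phi(e_m(t_N))-M.\tag{12}$$
So the excess cost is governed by the fluctuation of $r_i$ around one. Appendix A shows that frequency $j$ must contribute order $h/j$ to that fluctuation. Appendix B proves the matching upper bound.

## VI. Conclusion

For Brownian integrators, periodic sampling and fixed-threshold sampling are the ends of one explicit optimal curve. Threshold adaptation with an age term traces this curve, and its gain selects the point. The curve also governs sampled nonlinear plants under time-scale separation. For independent scalar agents sharing a solver, the price of exact periodicity falls as $\log M/M$.

These results concern quadratic prediction error. They do not certify constraints, closed-loop stability or the nonconvex coverage objective. The exact frontier for general linear dynamics, and the leading constant in Theorem 3, remain open.

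## Appendix A: Lower bound for shared slots

An overbar denotes the upper long-run average of an expectation, over time or over slots as appropriate. Let $\Gamma(t)=h\sum_me_m^2\mathbf 1_{\{|e_m|>1\}}$. Then
$$\overline{\xi^2}\le D,\qquad \overline\Gamma\le D.\tag{13}$$
The first bound follows from (12). For the second, repeat (12) with $\phi(x)=(1-x^2)_+^2$, which adds $\mathbb E\int\sum_m(6e_m^2-2)\mathbf 1_{\{|e_m|>1\}}dt$ to the right side.

We may assume $D\le M^{-4/5}$, since otherwise the claim holds for large $M$.

*Part 1: an identity at each frequency.* For complex $z$ with $\operatorname{Re}z\ge1$, let $\omega=\sqrt{2z}$, so that $\operatorname{Re}\omega\ge|\omega|/\sqrt2\ge1$. Define
$$\varphi_z(x)=\frac{\cosh\omega x}{\omega\sinh\omega}\quad(|x|\le1),\qquad \varphi_z(x)=\varphi_z(1)+|x|-1\quad(|x|>1).$$
This function is $C^1$ with $\varphi_z'(1)=1$. Almost everywhere,
$$|\varphi_z'|\le C,\qquad|\varphi_z''|\le C|\omega|,\qquad |\tfrac12\varphi_z''-z\varphi_z|\le C|z|x^2\mathbf 1_{\{|x|>1\}}.$$
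Set
$$\begin{aligned}
\hat\xi_z(t)&=h\sum_{t_i>t}\exp(-z(t_i-t))\,\xi_i,\\
Y_z(t)&=h\sum_m\varphi_z(e_m(t))-\frac{\varphi_z(1)-\varphi_z(0)}{z},\\
I_z(t)&=h\sum_m\int_t^\infty\exp(-z(s-t))\,\varphi_z'(e_m(s))\,dw_m(s).
\end{aligned}$$
Apply Itô's formula to $\exp(-z(s-t))\,h\sum_m\varphi_z(e_m(s))$ on $[t,\infty)$. Slot $i$ lowers the sum over $m$ by
$$\varphi_z(1)-\varphi_z(0)+\xi_i+O(|\omega|\xi_i^2).$$
Also, $h\sum_{t_i>t}\exp(-z(t_i-t))=1/z+O(h|z|)$. Forward exponential averaging does not increase a finite upper time average of a nonnegative function. So (13) gives
$$\overline{|\hat\xi_z-Y_z-I_z|}\le C|z|M^{-4/5}.\tag{14}$$
Conditioning on $\mathcal F_t$ removes $I_z$, and $\overline{|\hat\xi_z|}\le C\sqrt D$. Hence
$$\overline{|Y_z|}\le C|z|M^{-2/5}.\tag{15}$$

*Part 2: the size of the noise.* Take $z=z_j=1+2\pi\mathrm ij$ with $1\le j\le M^{1/10}$. Let $a=\operatorname{Re}\omega$, which has order $\sqrt j$, and let $z'=2a^2$. For $|x|\le1$,
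$$|\varphi_z'(x)|^2\ge\frac{\sinh^2ax}{\cosh^2a}\ge a\big(\varphi_{z'}(x)-\varphi_{z'}(0)\big).$$
Direct calculation gives
$$\frac{\varphi_{z'}(1)-\varphi_{z'}(0)}{z'}-\varphi_{z'}(0)=\frac{\tanh a}{4a^3}\Big(1-\frac{a^2}{\sinh^2a}\Big)\ge\frac c{a^3}.$$
Consequently, for an absolute $c_0>0$,
$$h\sum_m|\varphi_z'(e_m)|^2\ge\frac{c_0}j-Ca\,(|Y_{z'}|+\Gamma).$$
By (13) and (15), the last term has average at most $Cj^{3/2}M^{-2/5}$. This is $o(1/j)$ uniformly in our range.

Put $A=c_0h/(2j)$. For large $M$, the total quadratic variation $[I_z]$ satisfies $\overline{(A-[I_z])_+}\le A/2$. Stop the integral when its quadratic variation reaches $A$, and call the result $I'$. Then $\mathbb E|I'|^2=\mathbb E\min([I_z],A)$ and $\mathbb E|I'|^4\le CA^2$. Hölder's inequality gives
$$\mathbb E|I_z|\ge\mathbb E|I'|\ge\frac{(\mathbb E|I'|^2)^{3/2}}{(\mathbb E|I'|^4)^{1/2}}.$$
By Jensen's inequality, the lower time average of $\mathbb E|I_z|$ is at least $c\sqrt{h/j}$.

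Since $Y_z=\mathbb E[Y_z+I_z\mid\mathcal F_t]$, we have $\mathbb E|I_z|\le2\,\mathbb E|Y_z+I_z|$. The error in (14) is uniformly $o(\sqrt{h/j})$. Thus the lower time average of $\mathbb E|\hat\xi_{z_j}|^2$ is at least $ch/j$.

*Part 3: summing frequencies.* On any $M$ consecutive slots, the vectors $(\exp(2\pi\mathrm ijt_i))_i$ are orthonormal for the weight $h$. Apply Bessel's inequality on each unit time block, and then Cauchy–Schwarz across blocks:
$$\sum_{1\le j\le M^{1/10}}|\hat\xi_{z_j}(t)|^2\le Ch\sum_{t_i>t}\exp(-(t_i-t))\,\xi_i^2 .$$
Averaging and using (13) gives $ch\log M\le CD$. ∎

## Appendix B: Upper bound for the largest-error rule

We compare the empirical error distribution with a deterministic profile. Before applying an energy inequality, we subtract a stochastic convolution, a device familiar from [15].

*Part 1: stationarity.* The errors just before the slots form a Markov chain with Gaussian transitions, for which compact sets are small. The function $L=\sum_m\cosh e_m$ satisfies
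$$\mathbb E[L_{i+1}\mid\mathcal F_{t_i}]=\exp(h/2)(L_i-\cosh r_i+1),\qquad \cosh r_i\ge hL_i .$$
Since $\exp(h/2)(1-h)<1$, the chain is $L$-geometrically ergodic [16, Ch. 15]. We may therefore compute $J$ in a two-sided version whose law is invariant under shifts by $h$.

In that version,
$$\mathbb E\cosh r-1=(1-\exp(-h/2))\,\mathbb EL\le\tfrac12\mathbb E\cosh r,$$
so $\mathbb E\cosh r\le2$. Write $\|\cdot\|_p$ for moment norms and put $U=\|\xi\|_3\le C$. By (12) and Hölder's inequality,
$$D=\mathbb E[\xi^2(1+r)^2]\le CU^2.$$
Let $\kappa=\sqrt{h\log M}$. It remains to prove $U\le C\kappa$, and we may assume $U\ge\kappa\ge\sqrt h$.

*Part 2: few agents are near the boundary.* Write $X_m=|e_m|$ and $G_t(x)=h\,\#\{m:X_m(t)>x\}$. There is an absolute $K$ such that, for every $t$ and every $s$ in the grid $\{2^j\sqrt h:j\ge0\}$,
$$\Pr\big(G_t(1-s)>Ks^2\big)\le2\Pr(\xi>s).\tag{16}$$
To see this, let $t'$ be the first slot at or after $t+s^2$. On the event on the left, more than $KMs^2$ agents lie above $1-s$. Their Brownian increments over $[t,t']$ are independent. Each exceeds $2s$ in the outward direction with probability bounded below by an absolute constant.

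Since $Ms^2\ge1$, for large $K$ more than $Ms^2$ of them do so with conditional probability at least $1/2$. At most $Ms^2$ resets occur strictly between $t$ and $t'$. Thus one of these agents is not reset, and $\xi>s$ at $t'$. This proves (16).

Let $\Lambda_t$ be the least grid point such that $G_t(1-s)\le Ks^2$ for all grid points $s\ge\Lambda_t$. Summing (16) over the grid gives $\|\Lambda_t\|_3\le CU$.

Call agent $m$ *far* if $v_m:=1-X_m\ge\Lambda_t$, and *near* otherwise. The fraction of agents that are far and have $v_m<v$ is at most $4Kv^2$. Hence, for all $a>0$,
$$h\,\#\{\text{near}\}\le K\Lambda_t^2,\qquad h\sum_{\rm far}\exp(-v_m^2/a)\le C\min(a,1).\tag{17}$$

*Part 3: an energy inequality.* Let $p_a(x,y)$ and $S_a$ be the transition density and semigroup of Brownian motion on $(0,\infty)$ killed at $0$. Let $q_a(x,y)$ be the density on $(0,1)$ with killing at both ends, extended by zero. Let $\nu_a(y)$ be the density in time of reaching $1$ before $0$ from $y$. Put $dB_m=\operatorname{sgn}(e_m)\,dw_m$.

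We have $\partial_y\Pr(|y+w_m(a)-w_m(0)|>x)=p_a(x,y)$. Itô's formula therefore gives, for $0<t<h$ and each $x>0$,
$$1-G_t=S_t(1-G_0)-h\sum_m\int_0^tp_{t-s}(\cdot,X_m(s))\,dB_m(s).\tag{18}$$
At a slot, $G$ drops by $h\mathbf 1_{(0,r)}$. Its deterministic counterpart is
$$G_t^\circ=1-h\sum_{t_i\le t}S_{t-t_i}\mathbf 1_{(0,1)} .$$
The sum is a Riemann sum for $\int_0^\infty S_a\mathbf 1_{(0,1)}(x)\,da=1-(1-x)_+^2$. The integrand is a fixed linear combination of three Gaussian distribution functions, each monotone in $a$. Therefore
$$|G_t^\circ(x)-(1-x)_+^2|\le Ch.\tag{19}$$
Also $G_t^\circ\in L^2(0,\infty)$, because the $L^2$ norm of $\partial_aS_a\mathbf 1_{(0,1)}$ is integrable over $a\ge1$.

Define
$$\begin{aligned}
Z_t^{\rm n}&=h\sum_m\int_{-\infty}^tp_{t-s}(\cdot,X_m(s))\,\mathbf 1_{\rm near}\,dB_m(s),\\
Z_t^{\rm f}&=h\sum_m\int_{-\infty}^tq_{t-s}(\cdot,X_m(s))\,\mathbf 1_{\rm far}\,dB_m(s),\\
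\zeta_t&=h\sum_m\int_{-\infty}^t\nu_{t-s}(X_m(s))\,\mathbf 1_{\rm far}\,dB_m(s).
\end{aligned}$$
The first two have finite second moments in $L^2(0,\infty)$, since $q_a\le p_a$ and $\int p_a(x,y)^2dx\le C\min(a^{-1/2},y^2a^{-3/2})$.

Let $W=G-G^\circ-Z^{\rm n}-Z^{\rm f}$. Decomposing at the first visit to $1$ gives
$$S_bq_a(\cdot,y)=q_{a+b}(\cdot,y)+\int_0^b\nu_{a+s}(y)\,p_{b-s}(\cdot,1)\,ds.$$
With (18) and stochastic Fubini, this yields
$$W_t=S_tW_0+\int_0^tp_{t-s}(\cdot,1)\,\zeta_s\,ds,\qquad0<t<h.$$
The identity holds almost surely at each fixed $x$, including $x=1$. So between slots $W$ solves the heat equation with a point source $\zeta$ at $1$. The usual energy inequality gives
$$\frac d{dt}\int W_t^2\,dx\le2\zeta_tW_t(1).$$
At a slot, $W$ drops by $h\chi$, where $\chi=\mathbf 1_{(0,r)}-\mathbf 1_{(0,1)}$ and $\int\chi^2=|\xi|$. The expected energy is periodic. Therefore, with $\langle\cdot,\cdot\rangle$ the spatial inner product,
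$$\mathbb E\langle W_{h-},\chi\rangle\le\frac1h\int_0^h\mathbb E[\zeta_tW_t(1)]\,dt+\frac{hU}2.\tag{20}$$

The rule removes the largest error, so $G_{h-}$ vanishes beyond $r$. Hence $\langle G_{h-},\chi\rangle=\int_1^\infty G_{h-}$. Between slots, $\mathbb E\int_1^\infty G_t=h\sum_m\mathbb E(X_m-1)_+$ is nondecreasing. By Itô's formula for $(|x|-1)_+^3$, its period average is $\frac13\mathbb E\xi_+^3$.

Also, (19) gives $-\langle G^\circ_{h-},\chi\rangle\ge\frac13(-\xi)_+^3-Ch|\xi|$. Substituting both bounds in (20),
$$\frac{U^3}3\le ChU+\mathbb E\langle Z_h^{\rm n}+Z_h^{\rm f},\chi\rangle+\frac1h\int_0^h\mathbb E[\zeta_tW_t(1)]\,dt.\tag{21}$$

*Part 4: the noise terms.* We show that the right side of (21) is at most $C\kappa U^2$. This is clear for $hU$. Split each $Z$ into a *recent* part, with age $a=t-s\le h^4$, and an *old* part.

*Recent parts.* Their expected squared spatial $L^2$ norm is at most $Ch\int_0^{h^4}a^{-1/2}da\le Ch^3$. Their expected pairing with $\chi$ is therefore at most $Ch^{3/2}U^{1/2}\le C\kappa U^2$.

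At time $t\in(0,h)$, each $X_m$ has density at most $Ct^{-1/2}$. So the second moment of the recent part of $Z^{\rm n}_t(1)$ has period average at most $Ch^{5/2}\le C\kappa^2U^2$.

*Old near part.* We have $p_a(x,y)^2\le C\min(a^{-1},ya^{-3/2})$. Since $\max_mX_m$ is a submartingale between slots, $\|\max_mX_m(t)\|_3\le\|r\|_3\le C$. By (17) and Hölder's inequality,
$$\mathbb E\Big[h\sum_{\rm near}(1+X_m)\Big]\le CU^2.$$
Itô's isometry now bounds the second-moment norm of this part by $C\kappa U$ at every $(t,x)$. Using $\Pr(|\xi|\ge s)\le\min(1,U^3/s^3)$, its expected pairing with $\chi$ is at most
$$C\kappa U\int_0^\infty\Pr(|\xi|\ge s)^{1/2}ds\le C\kappa U^2.$$

*Old far part.* Write $x=1-s$ and $y=1-v$. Reflection at $1$ gives
$$q_a(x,y)\le\begin{cases}Ca^{-1/2}\exp(-v^2/(4s^2)),&a\le s^2,\\[2pt] Csa^{-1}\exp(-v^2/(8a)),&a\ge s^2.\end{cases}$$
By (17), $h\sum_{\rm far}q_a(x,X_m)^2\le Cs^2\min(a^{-1},a^{-2})$. The quadratic variation is thus at most $C\kappa^2s^2$ on every path. BDG bounds the fourth-moment norm by $C\kappa s$. The expected pairing with $\chi$ is at most
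$$C\kappa\int_0^1s\Pr(|\xi|\ge s)^{3/4}ds\le C\kappa U^2.$$

*Source term.* We have $\nu_a(1-v)\le va^{-3/2}\exp(-v^2/(2a))$, and far agents have $v\ge\sqrt h$. By (17),
$$h\sum_{\rm far}\nu_a(X_m)^2\le C\exp(-h/(4a))\min(a^{-1},a^{-2}).$$
The right side has integral at most $C\log M$, so $\|\zeta_t\|_3\le C\kappa$. Finally,
$$W_t(1)=G_t(1)-G^\circ_t(1)-Z_t^{\rm n}(1),\qquad \|G_t(1)\|_{3/2}\le K\|\Lambda_t\|_3^2\le CU^2 .$$
The last term of (21) is therefore at most $C\kappa(U^2+h+\kappa U)\le C\kappa U^2$.

Thus $U^3\le C\kappa U^2$. It follows that $U\le C\kappa$ and $D\le C\log M/M$. ∎
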